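\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Sharp tail bounds and convergent Student approximations\\ for Gaussian quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be a nonconstant polynomial of degree at most two in a finite-dimensional Gaussian vector, possibly indefinite and noncentral. We find the largest and the smallest value that $\PP(Q>x)$ can take when the signed root $r$ of its Chernoff exponent is given. For every $r$, they are attained by $-\chi_1^2$ and $\chi_1^2$. It follows that $r$ is always within $0.57$ of the exact normal score. We also write $\PP(Q>x)$ as a Student tail probability plus a convergent series of saddlepoint corrections, with an explicit error bound at each order. The series yields lower bounds whose relative error tends to zero uniformly in $Q$ and $x$. If the largest positive and the most negative eigenvalue have multiplicity at least $\nu$, this relative error is at most $\prod_{j=1}^k(2j+1)/(\nu+2j)$ at order $k$. The results apply to Welch's statistic for normal samples, uniformly in the variances, and to the noncentral $F$ distribution, uniformly in the noncentrality.
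\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Q$ be a nonconstant random variable that is a real polynomial of degree at most two in a finite-dimensional Gaussian vector. After diagonalization,
\begin{equation}\label{eq:Q}
Q=c+\sum_{j=1}^n(\lambda_jZ_j^2+\beta_jZ_j),\qquad (\lambda_j,\beta_j)\ne(0,0),
\end{equation}
where the $Z_j$ are independent standard normal variables. Its cumulant generating function is
\begin{equation}\label{eq:K}
K(z)=cz+\sum_{j=1}^n\Big\{-\frac12\log(1-2\lambda_jz)+\frac{\beta_j^2z^2}{2(1-2\lambda_jz)}\Big\},\qquad z\in J,
\end{equation}
where $J$ is the open interval on which all the $1-2\lambda_jz$ are positive. For $x$ in the interior of the support of $Q$, the saddlepoint $s\in J$ and the signed root $r=r(x)$ are defined by
\begin{equation}\label{eq:r}
K'(s)=x,\qquad r=\sgn(s)\sqrt{2\{sx-K(s)\}}.
\end{equation}
For $x\ge\EE Q$, Chernoff's inequality reads $\PP(Q>x)\le e^{-r^2/2}$.

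Many tail probabilities of normal theory have the form $\PP(Q>x)$. The Student $t_\nu$ distribution corresponds to one positive and one negative eigenvalue, each repeated $\nu$ times. For that case, \citet{Ouimet}, building on \citet{Shafiei}, corrected the end point of a Gaussian tail integral to obtain four levels of approximation as $\nu\to\infty$, and deduced approximate percentage points. Those computations start from the explicit Student density, and no such formula is available once the observations have unequal variances or are correlated. Here we study the worst error of a corrected Gaussian tail, the higher corrections, and the percentage points for every $Q$ in \eqref{eq:Q}. All our bounds are nonasymptotic and hold on the whole support.

Our first aim (Theorem~\ref{thm:sharp}) is to find the best possible bounds on $\PP(Q>x)$ in terms of $r$. The closest earlier work is that of \citet{Wallace}, who bounded the Student and chi-square tails by Gaussian tails evaluated at signed roots. Inequalities of this kind are known for several other explicit families \citep{Alfers,Zubkov,Harremoes}. For general quadratic forms, the usual upper bounds \citep{Hanson,Laurent} are relaxations of Chernoff's inequality, and the lower bounds of \citet{Zhang} lose a constant factor in the exponent. \citet{Szekely} solved an extremal problem for positive semidefinite central forms with a given mean. We fix the Chernoff exponent instead of the mean. The problem then has one solution for all thresholds, signatures and noncentralities.

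Our second aim (Theorem~\ref{thm:series}) is to obtain approximations of every order with guaranteed errors. The standard approximation is the formula of \citet{Lugannani}, applied to quadratic forms by \citet{Kuonen}. It is the beginning of an asymptotic series \citep{Daniels}. The uniformity of its relative error is studied by \citet{Jensen} and, at the ends of the support of a ratio of quadratic forms, by \citet{Butler}. Expansions for forms with two distinct eigenvalues are given by \citet{Gaunt}. We expand around the Student distribution instead of the normal one. The resulting series converges for every $Q$ and $x$, and its remainder has an explicit bound that does not involve the dimension.

Our third aim (Theorem~\ref{thm:points}) is to locate every percentage point of $Q$ from the corresponding normal percentage point. On the scale of $r$, the error is less than $0.57$.

\begin{notation}
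We write $\phi$ and $\Psi$ for the standard normal density and survival function, $S_\nu$ for the survival function of $t_\nu$, and $B$ for the beta function. If some $\lambda_j$ is positive, $\nu_+$ is the multiplicity of the largest one; otherwise $\nu_+=\infty$. The number $\nu_-$ is defined in the same way from $-Q$. The threshold $x$ always lies in the interior of the support, and
\[
L(z)=K(z)-xz,\qquad m=L(s)=-r^2/2 .
\]
Formula \eqref{eq:K}, with principal logarithms, extends $L$ to the upper half-plane $\HH$. Arguments of points of $\HH$ are taken in $(0,\pi)$.
\end{notation}

\section{Normal and Student approximations to quadratic forms}\label{sec:main}

All the results rest on a representation of the tail probability as an average angle.

\begin{lemma}[Conformal representation]\label{lem:conformal}
Let $p,q\in\{1,2,\dots,\infty\}$ satisfy $p\le\nu_+$ and $q\le\nu_-$, and set
\[
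\Sigma_{p,q}=\{w\in\mathbb C:-\pi q/2<\Im w<\pi p/2\}\setminus[m,\infty).
\]
\begin{enumerate}
\item[(a)] On $\HH$, the function $L$ takes no value in $[m,\infty)$.
\item[(b)] $L$ maps $\{z\in\HH:-\pi q/2<\Im L(z)<\pi p/2\}$ conformally onto $\Sigma_{p,q}$.
\item[(c)] For $t>0$, let $z(t)$ be the unique solution in $\HH$ of $L(z)=m-t$, and let $\theta(t)=\arg z(t)$. Then
\begin{equation}\label{eq:angle}
\PP(Q>x)=(1-e^m)\ind_{\{r<0\}}+\frac{e^m}{\pi}\int_0^\infty e^{-t}\theta(t)\,\rd t .
\end{equation}
\end{enumerate}
\end{lemma}

The curve $z(t)$ is the path of steepest descent, and contours through the saddlepoint have long been used to compute these probabilities \citep{Rice}. Part (a) reflects a general property of L\'evy exponents with completely monotone jumps \citep{Rogers}; in that setting \citet{Kwasnicki} calls the curve the spine. For central forms, $L$ is a comb map \citep{Eremenko}. What we exploit is that $\theta(t)/\pi$ is a harmonic measure, so that the maximum principle compares two quadratic forms for all $t$ at once.

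To state the comparison, let $F_{p,q}$ have the central $F$ distribution, with $F_{p,\infty}=\chi_p^2/p$. For finite $p,q$ and $y>0$, define
\begin{align*}
r_{p,q}(y)&=\sgn(y-1)\Big\{(p+q)\log\frac{py+q}{p+q}-p\log y\Big\}^{1/2},\\
r_{p,\infty}(y)&=\sgn(y-1)\{p(y-1-\log y)\}^{1/2}.
\end{align*}
These are increasing bijections from $(0,\infty)$ onto $\R$. Set
\[
\Psi_{p,q}(r)=\PP\big(r_{p,q}(F_{p,q})>r\big),\qquad \Psi_{\infty,\infty}=\Psi,\qquad \Psi_p=\Psi_{p,\infty}.
\]
Thus $\Psi_p(r)$ is the tail probability of $\chi_p^2$ at the point whose signed root is $r$.

\begin{theorem}[Sharp survival function bounds]\label{thm:sharp}
Let $p,q\in\{1,2,\dots,\infty\}$ satisfy $p\le\nu_+$ and $q\le\nu_-$; the choice $p=q=1$ is always allowed. Then
\begin{equation}\label{eq:sharp}
\Psi_p(r)\le\PP(Q>x)\le1-\Psi_q(-r).
\end{equation}
For every $r$, the lower bound is attained by $\chi_p^2$ and the upper bound by $-\chi_q^2$, or by a normal variable when the index is infinite. If $Q-x=\sum_j\lambda_jZ_j^2$ is a central form with $n_+$ positive and $n_-$ negative eigenvalues, then also
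\begin{equation}\label{eq:sharpF}
\Psi_{p,n_-}(r)\le\PP(Q>x)\le\Psi_{n_+,q}(r).
\end{equation}
Finally, for every $Q$ and every $x\ge\EE Q$, with $I=r^2/2$,
\begin{equation}\label{eq:chernoff}
\frac{e^{-I}}{5+9I}\le\PP(Q>x)\le0.683\,e^{-I}.
\end{equation}
\end{theorem}

The single case $r=0$ of \eqref{eq:sharp} gives
\[
0.317\ldots=\PP(\chi_1^2>1)\le\PP(Q>\EE Q)\le\PP(\chi_1^2\le1)=0.682\ldots
\]
for all $Q$. For indefinite central forms, \citet{He} used the lower bound $3/100$ in their analysis of semidefinite relaxations.

Student laws appear as extremal cases of \eqref{eq:sharpF}. Let $T$ be the one-sample $t$-statistic of a centered Gaussian vector in $\R^n$, $n\ge2$, with any nonsingular covariance matrix. For $y>0$, the event $\{|T|>y\}$ says that a central form with $n_+=1$ and $n_-=n-1$ is positive. Hence $\PP(|T|>y)$ lies between the two-sided tails of $t_{n-1}$ and $t_1$ that have the same signed root.

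We turn to higher orders. Fix a positive integer $\nu\le\min(\nu_+,\nu_-)$; again $\nu=1$ is always allowed. Define
\begin{equation}\label{eq:rho}
\rho=\sgn(r)\sqrt{1-e^{-r^2/\nu}},\qquad a=\sgn(r)\sqrt{\nu\,(e^{r^2/\nu}-1)} .
\end{equation}
Let $h:(-1,1)\to J$ be the increasing solution of
\begin{equation}\label{eq:h}
L(h(\zeta))=m-\frac\nu2\log(1-\zeta^2).
\end{equation}
It is real analytic, with $h'>0$, $h(0)=s$ and $h(-\rho)=0$. Changes of variable of this type, with a non-normal base distribution, go back to \citet{Wood}. Let $d_j$ be the coefficient of $\zeta^{2j+1}$ in the Taylor series of $\log\{h(\zeta)/(\zeta+\rho)\}$ at $0$. By series reversion, $d_j$ is computed from $r$, $s$ and finitely many derivatives of $K$ at $s$. For example,
\[
d_0=\frac{\sqrt\nu}{s\sqrt{K''(s)}}-\frac1\rho\qquad(s\ne0),
\]
which uses the same data as the Lugannani--Rice formula. Set
\[
D_j=\sum_{i=0}^j(-1)^i\binom ji d_i,\qquad
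w_j=\frac{\nu}{2\pi}B\Big(j+\frac32,\frac{\nu+1}2\Big),\qquad
\varepsilon_k=\frac{k!\,\Gamma(\frac{\nu+1}{2})}{2\sqrt\pi\,\Gamma(k+1+\frac\nu2)} .
\]

\begin{theorem}[Survival function approximations of every order]\label{thm:series}
Let $\nu\le\min(\nu_+,\nu_-)$ be a positive integer. For $k\ge0$, define
\[
P_k=S_\nu(a)+e^{-r^2/2}\sum_{j=0}^{k-1}w_jD_j,\qquad \underline P_k=P_k-\varepsilon_ke^{-r^2/2}.
\]
\begin{enumerate}
\item[(a)] The sequence $P_k$ converges to $\PP(Q>x)$, and
\begin{equation}\label{eq:absolute}
|\PP(Q>x)-P_k|\le\varepsilon_ke^{-r^2/2}\le\frac{\phi(r)}{\sqrt\nu}\prod_{j=1}^k\frac{2j}{\nu+2j}.
\end{equation}
\item[(b)] The numbers $\underline P_k$ are nonnegative and increase to $\PP(Q>x)$, and
\begin{equation}\label{eq:relative}
0\le1-\frac{\underline P_k}{\PP(Q>x)}\le\prod_{j=1}^k\frac{2j+1}{\nu+2j}.
\end{equation}
\item[(c)] If $\nu=1$ and $k\ge2$, the relative error in \eqref{eq:relative} is at most $C(\log k)^3/\sqrt k$, where $C$ is an absolute constant.
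\end{enumerate}
\end{theorem}

The bound in \eqref{eq:relative} is of order $\nu^{-k}$ for fixed $k$. It tends to zero as $k\to\infty$ for fixed $\nu\ge2$, and part (c) covers the remaining case. So the convergence in relative error is uniform in the dimension, the coefficients and the threshold. Lower tails are handled by passing to $-Q$. Note that $\nu$ is a multiplicity and not an effective rank. When an extreme eigenvalue is simple, only $\nu=1$ is allowed and the guaranteed rate is slow.

If $Q=Z_1$, then $\nu$ is arbitrary and $\PP(Q>x)=\Psi(r)$. In this case \eqref{eq:absolute} becomes a normal approximation of every order to $S_\nu(a)$, with $r=\sgn(a)\sqrt{\nu\log(1+a^2/\nu)}$.

Next, Theorem~\ref{thm:sharp} reduces the normal approximation of an arbitrary $Q$ to that of a chi-square variable, which gives the following result.

\begin{theorem}[Percentage point approximations]\label{thm:points}
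Let $\gamma=2\sqrt2/5=0.565\ldots$ For every $Q$ and $x$, with the convention $1/\sqrt\infty=0$,
\begin{equation}\label{eq:normal}
\Psi\Big(r+\frac{\gamma}{\sqrt{\nu_+}}\Big)\le\PP(Q>x)\le\Psi\Big(r-\frac{\gamma}{\sqrt{\nu_-}}\Big).
\end{equation}
Equivalently, if $\alpha\in(0,1)$ and $\PP(Q>x_\alpha)=\Psi(z_\alpha)=\alpha$, then
\[
z_\alpha-\frac{\gamma}{\sqrt{\nu_+}}\le r(x_\alpha)\le z_\alpha+\frac{\gamma}{\sqrt{\nu_-}} .
\]
The statement is false if $\gamma$ is replaced by $0.47$.
\end{theorem}

Since $r(\cdot)$ is increasing, these inequalities bracket $x_\alpha$. We end this section with two applications. In the Behrens--Fisher problem with any number of normal samples, the statistic of \citet{Welch} has the null distribution of
\begin{equation}\label{eq:welch}
T=\frac{Z}{\sqrt V},\qquad V=\sum_i\kappa_i\frac{\chi^2_{f_i}}{f_i}.
\end{equation}
Here $Z$ is standard normal, all the variables are independent, $f_i+1\ge2$ are the sample sizes, and the weights $\kappa_i>0$ depend on the population variances.

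\begin{corollary}\label{cor:applications}
\begin{enumerate}
\item[(a)] For $T$ in \eqref{eq:welch} and every real $y$, Theorem~\ref{thm:series} applies to $\PP(T>y)$ with
\[
\nu=\min_if_i,\qquad L(z)=-\sum_i\frac{f_i}2\log\Big(1+\frac{\kappa_i(2yz-z^2)}{f_i}\Big),\qquad s=y .
\]
In particular, \eqref{eq:relative} holds uniformly in $y$, in the variances and in the number of samples.
\item[(b)] Let $F$ have a singly or doubly noncentral $F$ distribution with integer degrees of freedom $p,q$. For every $y>0$, Theorems~\ref{thm:sharp}--\ref{thm:points} apply to $\PP(F>y)$ with $\nu_+=p$ and $\nu_-=q$, whatever the noncentralities.
\end{enumerate}
\end{corollary}

The case $p=1$ of (b) covers the two-sided tail of the noncentral Student distribution. We do not treat its one-sided tail.

\section{Proofs}\label{sec:proofs}

We use the maximum principle in the following form \citep[Section~3.6]{Ransford}. A bounded harmonic function on an open subset of $\HH$ is nonpositive if its upper limit is nonpositive at all but finitely many boundary points in the Riemann sphere.

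\begin{proof}[Proof of Lemma~\ref{lem:conformal}]
Call the points $1/(2\lambda_j)$ with $\lambda_j\ne0$ singular. For such $j$,
\begin{equation}\label{eq:partial}
\frac{\beta_j^2z^2}{2(1-2\lambda_jz)}=\frac{\beta_j^2}{8\lambda_j^2}\cdot\frac1{1-2\lambda_jz}+\text{a real affine function of $z$}.
\end{equation}
On $\HH$, the imaginary part of $-\frac12\log(1-2\lambda_jz)$ lies in $(0,\pi/2)$ if $\lambda_j>0$, and in $(-\pi/2,0)$ if $\lambda_j<0$. We record three facts about the boundary of $\HH$.
\begin{enumerate}
\item[(F1)] $L$ extends continuously to the nonsingular real points. There, $\Im L\ge\pi\nu_+/2$ to the right of $J$ and $\Im L\le-\pi\nu_-/2$ to the left of $J$. On $J$, the function $L$ is real and strictly convex, has its minimum $m$ at $s$, and tends to $+\infty$ at both ends. In $\HH$ near a point $z_0\in J\setminus\{s\}$, the sign of $\Im L$ is that of $z_0-s$.
\item[(F2)] $|L|\to\infty$ at the singular points and at infinity. Indeed, as $z\to\infty$ in $\HH$,
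\begin{equation}\label{eq:infinity}
L(z)=Az^2+A'z-\tfrac N2\log z+O(1),
\end{equation}
where $A\ge0$, $A'\in\R$, $N$ is the number of nonzero $\lambda_j$, and $A+N>0$.
\item[(F3)] $\Im L\ne0$ in $\HH$ near each singular point $z_0$. Indeed, if $z_0>0$, a logarithmic term that is singular at $z_0$ has imaginary part at least $\Im z/(2|z-z_0|)$. By \eqref{eq:partial}, every other term has imaginary part at least $-O(\Im z)$. The case $z_0<0$ is symmetric.
\end{enumerate}

(a) We claim that
\begin{equation}\label{eq:pick}
\Im\frac{L(z)-m}{z-s}>0,\qquad z\in\HH .
\end{equation}
Consider the divided difference of each term of $L$ between $s$ and $z$. Affine terms give real constants. A logarithmic term with $\lambda_j\ne0$ gives the average of $\lambda_j/(1-2\lambda_ju)$ over the segment from $s$ to $z$, and this function of $u$ maps $\HH$ into $\HH$. The fraction on the right of \eqref{eq:partial} gives a nonnegative multiple of $\lambda_j/(1-2\lambda_jz)$, because $1-2\lambda_js>0$. A term with $\lambda_j=0$ gives $\beta_j^2(z+s)/2$. This proves \eqref{eq:pick}. If $L(z)-m$ were real and nonnegative, the left side of \eqref{eq:pick} would be nonpositive, so (a) follows.

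(b) By (a), the set in question is $\Omega=\{z\in\HH:L(z)\in\Sigma_{p,q}\}$. By (F1), the values of $L$ at nonsingular real points lie outside $\Sigma_{p,q}$. Together with (F2), this shows that $L:\Omega\to\Sigma_{p,q}$ is proper. Since $\Sigma_{p,q}$ is connected, all its points have the same finite number of preimages, counted with multiplicity.

Let $w\to m$ in $\Sigma_{p,q}$. By (a), (F1) and (F2), the preimages of $w$ can accumulate only at $s$. Near $s$ we have $L=m+\psi^2$, where $\psi$ is conformal, real on the real axis, and $\psi'(s)>0$. Exactly one square root of $w-m$ lies in $\HH$. So a point $w$ near $m$ has exactly one preimage, and it is simple. This proves (b).

The same facts give the boundary behavior of the inverse map.
\begin{enumerate}
\item[(F4)] If $w$ tends to $w_0\in(m,\infty)$ from above, then $L^{-1}(w)$ tends to the solution of $L=w_0$ in $J$ that lies to the right of $s$. From below, it tends to the solution to the left of $s$. If $w\to m$, it tends to $s$.
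\end{enumerate}

(c) Suppose that $s\ne0$. The law of $Q$ has no atoms, so Laplace inversion and conjugate symmetry give
\begin{equation}\label{eq:inversion}
\PP(Q>x)-\ind_{\{s<0\}}=\frac1\pi\Im\int_s^{s+i\infty}e^{L(z)}\frac{\rd z}{z}.
\end{equation}
The integral converges absolutely by \eqref{eq:infinity}. The curve $z(t)$ starts at $s$. Along it, $L$ is real and tends to $-\infty$, so (F3) forces $z(t)\to\infty$ as $t\to\infty$.

Let $R=|z(t)-s|$, and join $z(t)$ to $s+iR$ by an arc of the semicircle $z=s+Re^{i\vartheta}$, $0<\vartheta<\pi$. On this semicircle,
\[
\Re L=AR^2(2\cos^2\vartheta-1)+(2As+A')R\cos\vartheta-\tfrac N2\log R+O(1).
\]
Up to the bounded term, this is a convex function of $\cos\vartheta$. Its maximum on the arc is therefore attained at an end point, and $\Re L\to-\infty$ at both end points. Hence the integral of $e^{L(z)}\rd z/z$ over the arc tends to zero.

By Cauchy's theorem, we may replace the vertical ray in \eqref{eq:inversion} by the curve $z(t)$. The right side becomes $\pi^{-1}\int_0^\infty e^{m-t}\,\rd\theta(t)$. Since $\theta(0+)=\pi\ind_{\{s<0\}}$, an integration by parts gives \eqref{eq:angle}.

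Finally, for fixed $t$, the simple root $z(t)$ depends continuously on $x$. The case $s=0$ follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\ell=\infty$ for \eqref{eq:sharp} and $\ell=n_-$ for \eqref{eq:sharpF}. In both cases,
\begin{equation}\label{eq:floor}
\Im L>-\pi\ell/2\quad\text{on }\HH .
\end{equation}
We show that $\PP(Q>x)\ge\Psi_{p,\ell}(r)$.

If $p<\infty$, choose $y$ with $r_{p,\ell}(y)=r$ and set $Q^*=\chi_p^2/p-y\chi_\ell^2/\ell$, where the two variables are independent and $\chi_\infty^2/\infty=1$. If $p=\infty$, which occurs only with $\ell=\infty$, set $Q^*=Z_1-r$. We mark with a star the objects attached to $Q^*$ and the threshold $0$. For finite $p$,
\[
L^*(z)=-\frac p2\log\Big(1-\frac{2z}p\Big)-\frac\ell2\log\Big(1+\frac{2yz}\ell\Big),
\]
where the last term means $-yz$ if $\ell=\infty$. Minimizing $L^*$ shows in all cases that $r^*=r$, so $m^*=m$. Also $\PP(Q^*>0)=\Psi_{p,\ell}(r)$. We have $\nu_+^*=p$, $\nu_-^*=\ell$, and $-\pi\ell/2<\Im L^*<\pi p/2$ throughout $\HH$. By Lemma~\ref{lem:conformal}(b), $L^*$ therefore maps the whole of $\HH$ conformally onto $\Sigma_{p,\ell}$.

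Let $U=\{z\in\HH:\Im L(z)<\pi p/2\}$. By Lemma~\ref{lem:conformal}(a) and \eqref{eq:floor}, $L(U)\subset\Sigma_{p,\ell}$. Hence
\[
M=(L^*)^{-1}\circ L:U\to\HH
\]
is well defined and holomorphic. We claim that
\begin{equation}\label{eq:comparison}
\arg M(z)\le\arg z,\qquad z\in U .
\end{equation}
The difference of the two sides is bounded and harmonic. Let $z\in U$ tend to a finite boundary point $z_0$ of $U$ that is neither $0$ nor singular. There are three cases.
\begin{itemize}
\item Suppose that $z_0$ is real and negative. Then $\arg z\to\pi$, while $\arg M(z)<\pi$.
\item Suppose that $z_0\in J$ and $z_0>0$. By (F1) for $L$ and (F4) for $L^*$, $M(z)$ tends to the point $z_0^*\in J^*$ determined by
\[
L^*(z_0^*)=L(z_0),\qquad \sgn(z_0^*-s^*)=\sgn(z_0-s).
\]
These two conditions define an increasing bijection from $J$ onto $J^*$. It fixes $0$, because $L(0)=L^*(0)=0$ and $\sgn s=\sgn s^*$. Hence $z_0^*>0$ and $\arg M(z)\to0$.
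\item Suppose that $z_0\in\HH$, or that $z_0$ is real and to the right of $J$. Then $\Im L(z_0)=\pi p/2$; in the real case this uses (F1) and $p\le\nu_+$. Since $L^*(M(z))\to L(z_0)$ and $\Im L^*<\pi p/2$ on $\HH$, facts (F1) and (F2) for $L^*$ show that $M(z)$ accumulates only at real points to the right of $J^*$. Again $\arg M(z)\to0$.
\end{itemize}
The maximum principle now gives \eqref{eq:comparison}.

For every $t>0$, we have $z(t)\in U$ and $M(z(t))=z^*(t)$. Thus $\theta^*(t)\le\theta(t)$, and \eqref{eq:angle} yields $\PP(Q^*>0)\le\PP(Q>x)$. This proves the two lower bounds, and the variable $Q^*$ gives equality.

The upper bounds follow by applying the lower bounds to $-Q$ at the threshold $-x$, where the signed root is $-r$. For \eqref{eq:sharpF} we also use $1-\Psi_{q,n_+}(-r)=\Psi_{n_+,q}(r)$, which holds because $r_{q,n_+}(1/y)=-r_{n_+,q}(y)$.

It remains to deduce \eqref{eq:chernoff}. Let $y_-\le1\le y_+$ solve $\sqrt y\,e^{(1-y)/2}=e^{-I}$. For $p=q=1$, \eqref{eq:sharp} says that $\PP(\chi_1^2>y_+)\le\PP(Q>x)\le\PP(\chi_1^2\le y_-)$. On the upper side,
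\[
e^I\,\PP(\chi_1^2\le y_-)=2\phi(1)\int_0^1e^{y_-(1-v^2)/2}\,\rd v\le\PP(\chi_1^2\le1)<0.683 .
\]
On the lower side, the inequality $\Psi(u)\ge u\phi(u)/(1+u^2)$ gives $e^I\,\PP(\chi_1^2>y_+)\ge2\phi(1)/(1+y_+)$. Since $\log y\le\log2+y/2-1$, we have $y_+\le4I+2\log2$. As $2\phi(1)>0.483$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
The function $\zeta\mapsto m-\frac\nu2\log(1-\zeta^2)$ maps $\HH$ conformally onto $\Sigma_{\nu,\nu}$. It sends $(0,1)$ to the upper side of the slit $[m,\infty)$ and $(-1,0)$ to the lower side. Compose it with the inverse of $L$ from Lemma~\ref{lem:conformal}(b). We obtain a holomorphic map from $\HH$ to $\HH$ whose boundary values on $(-1,1)$ are $h$, by (F4). By reflection, it is the analytic continuation of $h$, and we keep the same name for it. With the substitution
\[
t=\tfrac\nu2\log(1+\tau^2),\qquad e^{-t}\,\rd t=\nu\tau(1+\tau^2)^{-\nu/2-1}\,\rd\tau,\qquad\tau>0,
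\]
we have $z(t)=h(i\tau)$.

The function $\arg h(\zeta)-\arg(\zeta+\rho)$ is bounded and harmonic on $\HH$, so it is the Poisson integral of its boundary values $b(\xi)$. They vanish on $(-1,1)$, lie in $[0,\pi]$ for $\xi>1$, and lie in $[-\pi,0]$ for $\xi<-1$. Put
\[
\omega(v)=1+\frac{b(1/v)+b(-1/v)}{\pi}\in[0,2],\qquad0<v<1 .
\]
The Poisson formula at $i\tau$, after the change of variable $v=1/|\xi|$, reads
\begin{equation}\label{eq:poisson}
\theta(t)=\arg(\rho+i\tau)+\int_0^1\frac{\tau\,(\omega(v)-1)}{1+\tau^2v^2}\,\rd v .
\end{equation}
For small $\tau$, the definition of $d_j$ shows that the last integral equals $\sum_j(-1)^jd_j\tau^{2j+1}$. Comparing coefficients,
\begin{equation}\label{eq:moments}
d_j=\int_0^1v^{2j}(\omega(v)-1)\,\rd v,\qquad D_j=\int_0^1(1-v^2)^j(\omega(v)-1)\,\rd v .
\end{equation}

We now identify the contribution of $\arg(\rho+i\tau)$ to \eqref{eq:angle}. Let $Y,Y'$ be independent $\chi_\nu^2$ variables, and consider
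\[
Q^\circ=\frac{Y}{2(1+\rho)}-\frac{Y'}{2(1-\rho)}
\]
at the threshold $0$. Its cumulant generating function is $m-\frac\nu2\log\{1-(z-\rho)^2\}$. So its signed root is $r$ and its angle is $\arg(\rho+i\tau)$. Moreover, $Q^\circ>0$ exactly when $(Y-Y')/(Y+Y')>\rho$. This ratio has density proportional to $(1-\xi^2)^{\nu/2-1}$ on $(-1,1)$, as does $T/\sqrt{\nu+T^2}$ for $T\sim t_\nu$. Hence $\PP(Q^\circ>0)=S_\nu(a)$, and \eqref{eq:angle} gives
\begin{equation}\label{eq:student}
S_\nu(a)=(1-e^m)\ind_{\{r<0\}}+\frac{e^m}\pi\int_0^\infty e^{-t}\arg(\rho+i\tau)\,\rd t .
\end{equation}

For the second term in \eqref{eq:poisson}, we use the identities
\begin{equation}\label{eq:kernel}
\frac{\tau}{1+\tau^2v^2}=\sum_{j\ge0}\frac{\tau^{2j+1}(1-v^2)^j}{(1+\tau^2)^{j+1}},\qquad
\frac1\pi\int_0^\infty e^{-t}\frac{\tau^{2j+1}}{(1+\tau^2)^{j+1}}\,\rd t=w_j .
\end{equation}
The first is a geometric series and the second is a beta integral. Also,
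\begin{equation}\label{eq:telescope}
w_j\int_0^1(1-v^2)^j\,\rd v=\frac{\nu\,j!\,\Gamma(\frac{\nu+1}2)}{4\sqrt\pi\,\Gamma(j+2+\frac\nu2)}=\varepsilon_j-\varepsilon_{j+1},
\end{equation}
and $\varepsilon_j\to0$. Since $|\omega-1|\le1$, we may integrate term by term. Equations \eqref{eq:angle} and \eqref{eq:poisson}--\eqref{eq:telescope} then give
\begin{equation}\label{eq:exact}
\PP(Q>x)=S_\nu(a)+e^m\sum_{j\ge0}w_jD_j,\qquad |w_jD_j|\le\varepsilon_j-\varepsilon_{j+1}.
\end{equation}

(a) The convergence and the first inequality in \eqref{eq:absolute} follow from \eqref{eq:exact}. For the second, note that $\varepsilon_k=\varepsilon_0\prod_{j=1}^k2j/(\nu+2j)$. Log-convexity of $\Gamma$ gives $\Gamma(\frac{\nu+1}2)^2\le\Gamma(\frac\nu2)\Gamma(\frac\nu2+1)$, that is, $\varepsilon_0\le(2\pi\nu)^{-1/2}$.

(b) Let $\mu_j=\int_0^1(1-v^2)^j\omega(v)\,\rd v$. This sequence is nonnegative and nonincreasing. By \eqref{eq:moments}, \eqref{eq:telescope} and \eqref{eq:exact},
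\begin{equation}\label{eq:positive}
\underline P_k=\underline P_0+e^m\sum_{j<k}w_j\mu_j,\qquad \PP(Q>x)=\underline P_0+e^m\sum_{j\ge0}w_j\mu_j .
\end{equation}
By \eqref{eq:kernel} and \eqref{eq:telescope}, $\varepsilon_0=\pi^{-1}\int_0^\infty e^{-t}\arctan\tau\,\rd t$. Since $\rho<1$,
\begin{equation}\label{eq:arctan}
\arg(\rho+i\tau)\ge\arctan\tau=\int_0^1\frac{\tau\,\rd v}{1+\tau^2v^2},
\end{equation}
so \eqref{eq:student} shows that $\underline P_0\ge0$. Thus the $\underline P_k$ are nonnegative and increase to $\PP(Q>x)$. This already proves \eqref{eq:relative} for $\nu=1$, where its right side equals $1$.

Let $\nu\ge2$. The identity $B(u,v)=B(u+1,v)+B(u,v+1)$ gives
\[
W_k:=\sum_{j\ge k}w_j=\frac\nu{2\pi}B\Big(k+\frac32,\frac{\nu-1}2\Big),\qquad \frac{W_k}{W_0}=\prod_{j=1}^k\frac{2j+1}{\nu+2j}.
\]
By monotonicity, $\sum_{j\ge k}w_j\mu_j\le\mu_kW_k$ and $\sum_{j<k}w_j\mu_j\ge\mu_k(W_0-W_k)$. Therefore
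\[
\sum_{j\ge k}w_j\mu_j\le\frac{W_k}{W_0}\sum_{j\ge0}w_j\mu_j .
\]
With \eqref{eq:positive} and $\underline P_0\ge0$, this proves \eqref{eq:relative}.

(c) Let $\nu=1$ and put $\Theta=\int_0^\infty e^{-t}\theta(t)\,\rd t$. We first show that
\begin{equation}\label{eq:growth}
\theta(t)\le C_1t^3\,\Theta,\qquad t\ge1,
\end{equation}
with an absolute constant $C_1$.

Fix $t\ge1$. Let $\mathcal D=\{w:\Re w<m,\ \Im w<\pi/2\}$, and let $G$ be the Green function of this quadrant with pole at $m-t$. Let $\Delta$ be the closed disk with center $m-t$ and radius $1/2$. Comparison with the Green function of the half-plane $\Im w<\pi/2$ gives $G\le\log(1+2\pi)<2$ outside the interior of $\Delta$. The open disk with center $m-t$ and radius $1$ lies in $\Sigma_{1,1}$, where $\arg L^{-1}$ is positive and harmonic. By Harnack's inequality, $\arg L^{-1}\ge\theta(t)/3$ on $\Delta$. We claim that
\begin{equation}\label{eq:green}
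\frac{\theta(t)}6\,G(L(z))\le\arg z\quad\text{on }\{z\in\HH:L(z)\in\mathcal D\setminus\Delta\}.
\end{equation}
Consider a finite nonsingular boundary point of this set. If $L\in\partial\Delta$ there, the inequality has just been checked. If $L\in\partial\mathcal D$, the left side tends to zero. Otherwise the point is real and $L\in\mathcal D$. By (F1), it lies to the left of $J$, so $\arg z\to\pi$. The maximum principle gives \eqref{eq:green}.

Take $z=z(u)$ in \eqref{eq:green}, with $0<u<1/2$. By the method of images,
\[
G(m-u)=\frac12\log\frac{1+\pi^2/(t-u)^2}{1+\pi^2/(t+u)^2}=\int_{t-u}^{t+u}\frac{\pi^2\,\rd y}{y(y^2+\pi^2)}\ge\frac{c_1u}{t^3}
\]
with an absolute constant $c_1>0$. So $\theta(u)\ge c_1u\,\theta(t)/(6t^3)$. Integrating against $e^{-u}$ over $(0,1/2)$ proves \eqref{eq:growth}.

The part $j\ge k$ of the geometric series in \eqref{eq:kernel} is at most $\{\tau^2/(1+\tau^2)\}^k=(1-e^{-2t})^k$ times its sum. By \eqref{eq:poisson} and \eqref{eq:arctan}, $\int_0^1\tau\omega(v)(1+\tau^2v^2)^{-1}\rd v\le\theta(t)$. Hence \eqref{eq:positive} gives
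\[
\PP(Q>x)-\underline P_k\le\frac{e^m}\pi\int_0^\infty e^{-t}\theta(t)(1-e^{-2t})^k\,\rd t,
\]
whereas $\PP(Q>x)\ge e^m\Theta/\pi$ by \eqref{eq:angle}. Split the integral at $t=1$ and apply \eqref{eq:growth}. The relative error is at most
\[
(1-e^{-2})^k+C_1\int_1^\infty t^3e^{-t}\exp(-ke^{-2t})\,\rd t .
\]
After the substitution $y=\sqrt k\,e^{-t}$, the last integral is at most $k^{-1/2}\int_0^\infty|\log(\sqrt k/y)|^3e^{-y^2}\rd y$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
By Theorem~\ref{thm:sharp}, both inequalities in \eqref{eq:normal} follow from
\begin{equation}\label{eq:gamma}
\Psi_p(r)\ge\Psi(r+\gamma/\sqrt p),\qquad r\in\R,\quad p=1,2,\dots
\end{equation}
We prove this by comparing densities, in the manner of \citet{Wallace}. For $y>0$, let
\[
\eta=\sgn(y-1)\sqrt{2(y-1-\log y)},\qquad f(\eta)=\frac\eta{y-1},\qquad g=-\frac{f'}f .
\]
The function $f$ is positive and smooth on $\R$, with $f(\eta)=1-\eta/3+O(\eta^2)$, so $g(0)=1/3$. Comparing $2(y-1-\log y)$ with $(y-1)^2$ shows that $1-f^2$ has the sign of $\eta$. Since $\rd y/y=f(\eta)\,\rd\eta$, the variable $r_{p,\infty}(\chi_p^2/p)$ has density proportional to $\phi(r)f(r\sqrt{2/p})$.

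We claim that $g<2/5$ everywhere. Differentiating $\log f$ gives
\begin{equation}\label{eq:ode}
\eta(f-g)=1-f^2 .
\end{equation}
In particular, $f>g$ when $\eta\ne0$. Differentiate \eqref{eq:ode}, multiply by $f-g$, and use \eqref{eq:ode} again. This gives
\[
(1-f^2)g'=(1+2f^2)g^2-(f^3+3f)g+f^2 .
\]
At a point where $g=2/5$, we have $\eta\neq0$ and $f>2/5$, and the right side equals $-\Pi(f)/25$, where
\begin{align*}
\Pi(f)=10f^3-33f^2+30f-4&=\Big(f-\frac32\Big)^2(10f-3)+\frac{11-6f}4\\
&=\Big(f-\frac85\Big)^2(10f-1)+\frac{30f-36}{25}.
\end{align*}
The first expression is positive on $[2/5,3/2]$ and the second on $[3/2,\infty)$. Thus $\eta g'(\eta)<0$ wherever $g=2/5$. But $g(0)<2/5$, so at such a point nearest to the origin we would have $\eta g'(\eta)\ge0$. This proves the claim.

It follows that the ratio of $\phi(r)f(r\sqrt{2/p})$ to $\phi(r+\gamma/\sqrt p)$ is increasing in $r$. An increasing likelihood ratio implies stochastic order, which is \eqref{eq:gamma}.

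Taking $x=x_\alpha$ in \eqref{eq:normal} gives the statement on percentage points. For the last assertion, take $Q=\chi_1^2$ and $x=1$. Then $r=0$ and $\PP(Q>x)<0.318<\Psi(0.47)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:applications}]
(a) Write $V=\sum_jv_jY_j^2$, where the $Y_j$ are independent standard normal variables and the list $(v_j)$ consists of $f_i$ copies of $\kappa_i/f_i$ for each $i$. Let $(Y_j')$ be an independent copy of $(Y_j)$. Conditioning on $(Y_j)$ shows that
\[
Q=\sum_j\big(\sqrt{v_j}\,Y_jY_j'-y\,v_jY_j^2\big)
\]
has the law of $Z\sqrt V-yV$. Hence $\PP(T>y)=\PP(Q>0)$. Each summand has one positive and one negative eigenvalue, and each such pair is repeated at least $\min_if_i$ times. So $\nu_\pm\ge\min_if_i$. Finally, $\EE e^{zQ}=\EE e^{-(yz-z^2/2)V}$ gives the stated $L$, whose minimum is at $z=y$.

(b) Write $F=(Y/p)/(Y'/q)$ with independent noncentral chi-square variables $Y,Y'$. Take $Q=Y/p-yY'/q$ and $x=0$. The eigenvalues are $1/p$ and $-y/q$, with multiplicities $p$ and $q$.
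\end{proof}

\end{document}
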